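\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calI}{\mathcal{I}}

\title{A Short Proof that Non-Bayesian Learning\\ Withstands Adversarial Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits non-Bayesian learning in a directed network with up to $f$
Byzantine agents. Su and Vaidya proved that, under their rule BFL and a network
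identifiability condition, every non-faulty agent learns the true state almost
surely. Their proof, and its later refinement by Vyavahare, Su and Vaidya,
analyze products of random stochastic matrices.
\begin{itemize}
\item We give a short proof that uses no matrices. The smallest log-belief ratio
among the non-faulty agents eventually stops decreasing. From then on,
divergence to $+\infty$ passes from agent to agent, because an average of terms
that are bounded below diverges as soon as one of its terms does.
\item The same argument gives a finite-time bound of the form $O(\exp(-Ct^2))$
on the wrong beliefs in the presence of Byzantine agents. It also proves the
correctness of Su and Vaidya's pairwise rule.
\end{itemize}
\end{abstract}

\section{Introduction}

In non-Bayesian learning, as formulated by Jadbabaie et al.\ \cite{JMST}, agents
identify an unknown state by alternating between processing private signals and
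pooling the beliefs of their neighbors. Pooling is often done by geometric
averaging (see, e.g., \cite{NOU}), which a single dishonest agent can subvert.
Su and Vaidya \cite{SV} designed a rule that tolerates $f$ such agents, called
Byzantine Fault-Tolerant Non-Bayesian Learning (BFL). It pools log-beliefs
through Tverberg points and then multiplies by the likelihood of the agent's
entire signal history. Their main theorem \cite[Theorem~5]{SV} states that all
non-faulty agents learn the true state almost surely.

The proof in \cite{SV} has three ingredients. The first is Vaidya's
representation of the pooling step by stochastic matrices \cite{V}. The second
is the ergodicity of backward products of these matrices, with a convergence
rate and a lower bound on the limiting weights. The third is a strong law for a
double sum of log-likelihood ratios weighted by the products. The simplest
earlier proof we know is due to Vyavahare, Su and Vaidya \cite{VSV}, who also
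showed that the network need not be able to reach consensus. They keep the
first and third ingredients. They replace the second by a lower bound on entries
of long products, obtained from a pigeonhole argument over all reduced graphs.

The work closest to ours in method is that of Mitra, Richards and Sundaram
\cite{MRS1,MRS2}. They study a different rule, which takes minima of beliefs
instead of averaging them. Their analysis fixes a sample path, bounds the belief
in the true state from below, and then spreads the rejection of a wrong state
outward from the agents able to detect it. We follow this two-step plan, and
show that it applies to BFL itself. We also use standard ideas from Byzantine
consensus: monotonicity of the smallest non-faulty value and propagation across
cuts \cite{VTL,LZKS}, and the fact that $f$ points cannot meet all $f+1$ parts of
a Tverberg partition \cite{VG,V}.

\paragraph{Contributions:}
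\begin{itemize}
\item We prove the main theorem of \cite{SV}, under the weaker hypothesis of
\cite{VSV}, with none of the three ingredients above. The reason they can be
dropped is that an agent's cumulative log-likelihood ratio of the true state
over a wrong one either vanishes identically or tends to $+\infty$. Thus all
inputs to the dynamics are eventually nonnegative, and there is no need to
track the weight that each past input receives. The only probabilistic tool is
the ordinary strong law of large numbers. Tverberg's theorem is needed only to
define the algorithm.
\item We draw two further consequences from the same two lemmas. One is a
finite-time bound for every $f$; the finite-time analysis in the arXiv version
of \cite{SV} is confined to $f=0$. The other is the convergence theorem for the
pairwise rule of \cite{SV}.
\end{itemize}

\paragraph{Outline:}
Sections \ref{sec:model} and \ref{sec:consensus} contain the model and the
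definitions. The whole proof of the main theorem is in Section \ref{sec:bfl}.
Sections \ref{sec:finite} and \ref{sec:pairwise} treat the finite-time bound and
the pairwise rule, and Section \ref{sec:conclusion} concludes.

\section{Problem Formulation}
\label{sec:model}

We work in the model of \cite{SV}.

\paragraph{Network Model:}
The agents $\calV=\{1,\dots,n\}$ communicate in synchronous iterations over a
directed graph $G(\calV,\calE)$ without self-loops. We write $\calI_i$ for the
set of incoming neighbors of $i$. An unknown set $\calF$ of at most $f$ agents is
faulty, where $f<n$ is known, and $\calN=\calV\setminus\calF$. Faulty agents may
collude, may know the entire execution, and may send arbitrary values, different
on each link. A missing or malformed message is replaced by a default value.

\paragraph{Observation Model:}
The true state $\theta^*$ belongs to a set $\Theta$ of $m$ hypotheses. For each
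$\theta\in\Theta$, agent $i$ knows a distribution $\ell_i(\cdot|\theta)$ that has
full support on its finite signal space. It observes signals
$s^i_1,s^i_2,\dots$, which are i.i.d.\ with law $\ell_i(\cdot|\theta^*)$. The
likelihood of its first $t$ signals is
$\ell_i(s^i_{1,t}|\theta)=\prod_{r=1}^t\ell_i(s^i_r|\theta)$.
Independence across agents is assumed in \cite{SV}, but we will not use it.

\section{Byzantine Consensus}
\label{sec:consensus}

BFL is stated in terms of one iteration of the consensus algorithm of \cite{V},
and its hypothesis in terms of reduced graphs. We recall these two definitions.
No theorem about consensus is used below.

\subsection{Algorithm \emph{One-Iter}}

Tverberg's theorem \cite{T} says that every multiset $C$ of $(m+1)f+1$ points in
$\reals^m$ can be partitioned into $f+1$ nonempty parts whose convex hulls have
a point in common. Any such point is called a \emph{Tverberg point} of $C$.

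\begin{quote}
\textbf{\emph{One-Iter}$(\mathbf{x}^i)$ at agent $i$}, for
$\mathbf{x}^i\in\reals^m$.
\begin{enumerate}
\item Send $\mathbf{x}^i$ to all outgoing neighbors. Let $R^i$ be the multiset of
the $|\calI_i|$ vectors received.
\item Form a multiset $Z^i$ by choosing one Tverberg point of each
$C\subseteq R^i\cup\{\mathbf{x}^i\}$ of size $(m+1)f+1$.
\item Return
$\frac{1}{1+|Z^i|}\bigl(\mathbf{x}^i+\sum_{\mathbf{z}\in Z^i}\mathbf{z}\bigr)$.
\end{enumerate}
\end{quote}
Each term of the average in step 3 has weight at least
\[
\alpha\triangleq\left(1+\binom{n}{(m+1)f+1}\right)^{-1}\in(0,1].
\]

\subsection{Reduced Graphs}

\begin{definition}[\cite{V,SV}]
A \emph{$d$-dimensional reduced graph} of $G$ is any graph obtained by deleting a
set of at most $f$ agents, together with their links, and then deleting at most
$df$ further incoming links at each remaining agent. A \emph{source component}
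of a directed graph is a strongly connected component that no link enters from
outside.
\end{definition}

Every nonempty finite directed graph has a source component, since the graph of
its strongly connected components is acyclic.

\section{Byzantine Fault-Tolerant Non-Bayesian Learning (BFL)}
\label{sec:bfl}

In BFL \cite{SV}, each non-faulty agent $i$ starts from the uniform belief
$\mu^i_0$ on $\Theta$. In iteration $t\ge1$ it computes
\begin{equation}
\label{eq:bfl}
\eta^i_t=\textit{One-Iter}(\log\mu^i_{t-1}),\qquad
\mu^i_t(\theta)=
\frac{\ell_i(s^i_{1,t}|\theta)\exp(\eta^i_t(\theta))}
{\sum_{\theta'\in\Theta}\ell_i(s^i_{1,t}|\theta')\exp(\eta^i_t(\theta'))}.
\end{equation}
The logarithm is taken entrywise. It is finite because all beliefs stay positive.

\subsection{Identifiability}

Let
\[
D_i(\theta)\triangleq\sum_{w}\ell_i(w|\theta^*)
\log\frac{\ell_i(w|\theta^*)}{\ell_i(w|\theta)}
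\]
be the Kullback--Leibler divergence at agent $i$. It is nonnegative, and it is
zero exactly when $\ell_i(\cdot|\theta)=\ell_i(\cdot|\theta^*)$. Given
$\theta\neq\theta^*$, we call agent $i$ \emph{informed} if $D_i(\theta)>0$, and
\emph{uninformed} otherwise.

\begin{assumption}[in dimension $d$]
\label{ass}
For every $\theta\ne\theta^*$, every source component $S$ of every
$d$-dimensional reduced graph satisfies $\sum_{j\in S}D_j(\theta)\neq0$. That is,
$S$ contains an informed agent.
\end{assumption}

For $d=m$, this is the hypothesis of \cite{VSV}. The hypothesis of
\cite[Theorem~5]{SV} is this condition together with the requirement that each
reduced graph have only one source component.

We use Assumption \ref{ass} only through the next lemma. Its conclusion is a
variant of the strong robustness condition in \cite{MRS1}; compare also
\cite[Lemmas 3 and 4]{V}.

\begin{lemma}
\label{lem:graph}
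Suppose Assumption \ref{ass} holds in dimension $d$, and fix
$\theta\neq\theta^*$. Every nonempty set $U\subseteq\calN$ of uninformed agents
contains an agent $i$ with
\[
|\calI_i\cap(\calN\setminus U)|\ge df+1
\qquad\text{and}\qquad
|\calI_i|\ge(d+1)f+1 .
\]
\end{lemma}

\begin{proof}
Suppose no $i\in U$ satisfies the first inequality. Then deleting $\calF$ and all
links from $\calN\setminus U$ to $U$ gives a reduced graph in which no link
enters $U$. This graph has a source component inside $U$, contrary to
Assumption \ref{ass}.

The second inequality holds for every uninformed $i$. Otherwise we could delete
$\min\{f,|\calI_i|\}$ incoming neighbors of $i$ and then its at most $df$
remaining incoming links, making $\{i\}$ a source component of a reduced graph.
\end{proof}

\subsection{Convergence Results}

Fix $\theta\ne\theta^*$, and define
\[
\psi^i_t\triangleq\log\frac{\mu^i_t(\theta^*)}{\mu^i_t(\theta)},\qquad
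L^i_t\triangleq\sum_{r=1}^t
\log\frac{\ell_i(s^i_r|\theta^*)}{\ell_i(s^i_r|\theta)},\qquad
M_t\triangleq\min_{j\in\calN}\psi^j_t .
\]
Since $\mu^i_t(\theta)\le\exp(-\psi^i_t)$, our goal is to show that
$\psi^i_t\to+\infty$. The following lemma about a single iteration is all we
need to know about the algorithm.

\begin{lemma}
\label{lem:step}
Let $i\in\calN$, $t\ge1$, $a\le M_{t-1}$ and $h\ge0$.
\begin{enumerate}
\item[(a)] $\psi^i_t\ge a+L^i_t$.
\item[(b)] If $|\calI_i|\ge(m+1)f+1$, and $\psi^j_{t-1}\ge a+h$ for at least
$mf+1$ agents $j\in\calI_i\cap\calN$, then $\psi^i_t\ge a+\alpha h+L^i_t$.
\end{enumerate}
\end{lemma}

\begin{theorem}[\cite{SV,VSV}]
\label{thm:main}
Suppose Assumption \ref{ass} holds in dimension $m$. Under BFL, whatever the
faulty agents do, $\mu^i_t(\theta)\to0$ almost surely for all $i\in\calN$ and all
$\theta\ne\theta^*$.
\end{theorem}

\begin{proof}
Fix $\theta\neq\theta^*$. If $i$ is uninformed, then $L^i_t=0$ for all $t$. If
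$i$ is informed, then $L^i_t/t\to D_i(\theta)>0$ almost surely, by the strong law
of large numbers. Fix a sample path on which these limits hold, and choose $T$
such that $L^i_t\ge0$ for all $i$ and all $t>T$. By Lemma \ref{lem:step}(a),
$M_t\ge M_{t-1}$ for $t>T$. Hence Lemma \ref{lem:step} applies with $a=M_T$ at
every $t>T$.

Let $U$ be the set of $i\in\calN$ for which $\psi^i_t$ does not tend to
$+\infty$. Since $\psi^i_t\ge M_T+L^i_t$ for $t>T$, all agents in $U$ are
uninformed. Suppose $U\neq\emptyset$. Take $i\in U$ as in Lemma \ref{lem:graph},
and put $J=\calI_i\cap(\calN\setminus U)$. For $t>T$, Lemma \ref{lem:step}(b)
gives
\[
\psi^i_t\ \ge\ M_T+\alpha\Bigl(\min_{j\in J}\psi^j_{t-1}-M_T\Bigr).
\]
The right side tends to $+\infty$, because $J\subseteq\calN\setminus U$. This
contradicts $i\in U$. Thus $U=\emptyset$.
\end{proof}

It remains to verify the one-iteration bounds.

\begin{proof}[Proof of Lemma \ref{lem:step}]
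Consider the linear function
$g(\mathbf{v})=\mathbf{v}(\theta^*)-\mathbf{v}(\theta)$ on $\reals^m$. For
$j\in\calN$ we have $g(\log\mu^j_{t-1})=\psi^j_{t-1}\ge a$. The denominator in
\eqref{eq:bfl} cancels in a ratio of beliefs, so
\begin{equation}
\label{eq:avg}
\psi^i_t=
\frac{\psi^i_{t-1}+\sum_{\mathbf{z}\in Z^i}g(\mathbf{z})}{1+|Z^i|}+L^i_t .
\end{equation}
Let $\mathbf{z}$ be a Tverberg point of $C$, and let $b\in\reals$. \emph{If $g<b$
at no more than $f$ points of $C$, then $g(\mathbf{z})\ge b$.} Indeed, one of the
$f+1$ parts contains none of these points, and $\mathbf{z}$ lies in the convex
hull of that part.

Only the at most $f$ vectors sent by faulty agents can have $g<a$. Taking $b=a$,
we see that every term of the average in \eqref{eq:avg} is at least $a$. This
proves (a).

For (b), let $C$ consist of the vectors from $mf+1$ of the given neighbors and
any $f$ other received vectors. Taking $b=a+h$, we see that the term contributed
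by $C$ is at least $a+h$. This term has weight at least $\alpha$, which proves
(b).
\end{proof}

\section{Finite-Time Analysis of BFL}
\label{sec:finite}

The proof of Theorem \ref{thm:main} is now complete. To obtain a rate as well,
we count how long it takes for a gain at the informed agents to reach everyone.
As in the consensus analysis of \cite{VTL}, each step of this propagation costs a
factor $\alpha$. Throughout this section, Assumption \ref{ass} holds in
dimension $m$.

\begin{lemma}
\label{lem:growth}
Fix $\theta\ne\theta^*$ and a sample path. Let $c>0$ and an integer $T\ge0$ be
such that, for all $t>T$, we have $L^i_t\ge ct$ for informed $i$ and $L^i_t\ge0$
for all other $i$. Then
\[
M_t\ \ge\ M_T+\frac{\alpha^{n-1}c}{2n}\bigl((t-n)^2-T^2\bigr)
\qquad\text{for all }t\ge T+n .
\]
\end{lemma}

\begin{proof}
As before, $M_t$ is nondecreasing for $t\ge T$. Fix $s\ge T$. For $k\ge1$, let
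$U_k$ be the set of $i\in\calN$ that do \emph{not} satisfy
\[
\psi^i_t\ge M_s+\alpha^{k-1}cs\qquad\text{for all }t\ge s+k .
\]
Then $U_1\supseteq U_2\supseteq\cdots$. By Lemma \ref{lem:step}(a), all agents in
$U_1$ are uninformed. Lemma \ref{lem:graph} therefore rules out $U_1=\calN$, so
$|U_1|\le n-1$. If $U_k\ne\emptyset$, take $i\in U_k$ as in
Lemma \ref{lem:graph}. Lemma \ref{lem:step}(b), with $a=M_s$ and
$h=\alpha^{k-1}cs$, applies to $i$ at every $t\ge s+k+1$ and shows that
$i\notin U_{k+1}$. Hence $U_n=\emptyset$, which gives
\[
M_{s+n}-M_s\ge\alpha^{n-1}cs .
\]
Summing over $s=T,\dots,t-n$ and using monotonicity, we get
\[
n(M_t-M_T)\ \ge\ \sum_{r=0}^{n-1}(M_{t-r}-M_{T+r})
\ \ge\ \alpha^{n-1}c\sum_{s=T}^{t-n}s
\ \ge\ \frac{\alpha^{n-1}c}{2}\bigl((t-n)^2-T^2\bigr). \qedhere
\]
\end{proof}

Let $\delta$ be the smallest positive value of $D_i(\theta)$ over all $i$ and
$\theta$, and set
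\[
C_0\triangleq\max_{i,\theta,w}
\left|\log\frac{\ell_i(w|\theta^*)}{\ell_i(w|\theta)}\right|,\qquad
\kappa\triangleq\frac{\delta^2}{8C_0^2}\le\frac18 .
\]
We use Hoeffding's inequality \cite{H}: if $X$ is a sum of $t$ independent random
variables with values in $[-C_0,C_0]$, then
$\mathbb{P}(X\le\mathbb{E}X-u)\le\exp(-u^2/(2tC_0^2))$ for all $u>0$.

\begin{theorem}
\label{thm:finite}
Let $\rho\in(0,1)$ and
$T=\bigl\lceil\frac1\kappa\log\frac{nm}{\kappa\rho}\bigr\rceil$. With probability
at least $1-\rho$, whatever the faulty agents do,
\[
\mu^i_t(\theta)\le
\exp\left(C_0T^2-\frac{\alpha^{n-1}\delta}{4n}\bigl((t-n)^2-T^2\bigr)\right)
\]
holds simultaneously for all $i\in\calN$, all $\theta\ne\theta^*$ and all
$t\ge T+n$.
\end{theorem}

\begin{proof}
For informed $i$, Hoeffding's inequality gives
$\mathbb{P}(L^i_t<\delta t/2)\le e^{-\kappa t}$. So the hypothesis of
Lemma \ref{lem:growth} holds with $c=\delta/2$ for every $\theta\ne\theta^*$,
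except on an event of probability at most
\[
nm\sum_{t>T}e^{-\kappa t}\le\frac{nm}{\kappa}e^{-\kappa T}\le\rho .
\]
Since $M_0=0$ and $L^i_t\ge-C_0t$, Lemma \ref{lem:step}(a) gives
$M_T\ge-C_0T^2$. The claim follows from Lemma \ref{lem:growth} and
$\mu^i_t(\theta)\le\exp(-M_t)$.
\end{proof}

\begin{remark}
The proofs in \cite{SV,VSV} yield asymptotic quadratic growth of $\psi^i_t$ with
a coefficient proportional to $C_1$, the minimum of the sums in
Assumption \ref{ass}. Our argument also gives a bound of this form. Call $i$
informed only when $D_i(\theta)\ge C_1/n$. Every source component still contains
an informed agent, so Lemmas \ref{lem:graph} and \ref{lem:growth} hold with the
same proofs. For each $c\in(0,C_1/n)$, the hypothesis of Lemma \ref{lem:growth}
holds almost surely for some $T$. Hence
$\liminf_{t\to\infty}\psi^i_t/t^2\ge\alpha^{n-1}C_1/(2n^2)$ almost surely.
\end{remark}

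\section{Modified BFL}
\label{sec:pairwise}

The Pairwise Learning rule of \cite[Section~6]{SV} keeps a scalar
$r^i_t(\theta_1,\theta_2)$, initially $0$, for each ordered pair of distinct
hypotheses. In iteration $t$, agent $i$ collects the values of its incoming
neighbors and discards the $f$ largest and the $f$ smallest (all of them, if
$|\calI_i|\le2f$). It averages the remaining values and its own with equal
weights, and adds
$\log\bigl(\ell_i(s^i_{1,t}|\theta_1)/\ell_i(s^i_{1,t}|\theta_2)\bigr)$.
The next theorem appears in \cite{SV} with the added hypothesis that source
components are unique.

\begin{theorem}
Suppose Assumption \ref{ass} holds in dimension $1$. Under Pairwise Learning,
almost surely $r^i_t(\theta^*,\theta)\to+\infty$ and
$r^i_t(\theta,\theta^*)\to-\infty$ for all $i\in\calN$ and all
$\theta\ne\theta^*$.
\end{theorem}

\begin{proof}
Let $\psi^i_t$ stand for either $r^i_t(\theta^*,\theta)$ or
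$-r^i_t(\theta,\theta^*)$. Trimming commutes with a change of sign, so in both
cases $\psi^i_t$ is a trimmed average plus $L^i_t$. We check that
Lemma \ref{lem:step} holds with $1$ in place of $m$ and with $\alpha=1/n$.

At most $f$ received values are below $a$, and these are discarded. This gives
(a). Under the hypothesis of (b), the $(f+1)$-th largest received value is at
least $a+h$. It is retained because $|\calI_i|\ge2f+1$, and its weight is at
least $1/n$. This gives (b). The proof of Theorem \ref{thm:main} now applies word
for word, using Lemma \ref{lem:graph} with $d=1$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The correctness of both rules of Su and Vaidya follows from a cut property of the
network (Lemma \ref{lem:graph}), a bound on one iteration (Lemma \ref{lem:step}),
and the strong law of large numbers. The event on which learning succeeds is
specified by the signals alone, so the dependence of the adversary's messages on
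those signals never has to be analyzed.

The proof also identifies the role of cumulative likelihoods: they make every
input $L^i_t$ eventually nonnegative. If only the current signal were used, the
input of an informed agent would be negative infinitely often, and the present
argument would not apply.

\begin{thebibliography}{99}

\bibitem{H}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{JMST}
A.~Jadbabaie, P.~Molavi, A.~Sandroni, and A.~Tahbaz-Salehi. Non-Bayesian social
learning. \emph{Games and Economic Behavior}, 76:210--225, 2012.

\bibitem{LZKS}
H.~J. LeBlanc, H.~Zhang, X.~Koutsoukos, and S.~Sundaram. Resilient asymptotic
consensus in robust networks. \emph{IEEE J. Sel. Areas Commun.}, 31(4):766--781,
2013.

\bibitem{MRS1}
A.~Mitra, J.~A. Richards, and S.~Sundaram. A new approach for distributed
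hypothesis testing with extensions to Byzantine-resilience. arXiv:1903.05817,
2019.

\bibitem{MRS2}
A.~Mitra, J.~A. Richards, and S.~Sundaram. A new approach to distributed
hypothesis testing and non-Bayesian learning: Improved learning rate and
Byzantine-resilience. arXiv:1907.03588, 2019.

\bibitem{NOU}
A.~Nedi\'c, A.~Olshevsky, and C.~A. Uribe. Fast convergence rates for distributed
non-Bayesian learning. arXiv:1508.05161, 2015.

\bibitem{SV}
L.~Su and N.~H. Vaidya. Defending non-Bayesian learning against adversarial
attacks. arXiv:1606.08883, 2016. Journal version in \emph{Distributed Computing},
doi:10.1007/s00446-018-0336-4. Numbering refers to the arXiv version.

\bibitem{T}
H.~Tverberg. A generalization of Radon's theorem. \emph{J. London Math. Soc.},
41:123--128, 1966.

\bibitem{V}
N.~H. Vaidya. Iterative Byzantine vector consensus in incomplete graphs. In
\emph{Distributed Computing and Networking}, pages 14--28, 2014. Numbering refers
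to arXiv:1307.2483.

\bibitem{VG}
N.~H. Vaidya and V.~K. Garg. Byzantine vector consensus in complete graphs. In
\emph{Proc. ACM PODC}, 2013. arXiv:1302.2543.

\bibitem{VTL}
N.~H. Vaidya, L.~Tseng, and G.~Liang. Iterative approximate Byzantine consensus
in arbitrary directed graphs. In \emph{Proc. ACM PODC}, 2012. arXiv:1201.4183.

\bibitem{VSV}
P.~Vyavahare, L.~Su, and N.~H. Vaidya. Distributed learning with adversarial
agents under relaxed network condition. arXiv:1901.01943, 2019.

\end{thebibliography}

\end{document}
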